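\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\myparagraph}[1]{\bigskip\noindent\textbf{#1}\ }
\newcommand{\tO}{\tilde O}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\minute}{\mathit{minute}}
\newcommand{\second}{\mathit{second}}
\newcommand{\state}{\mathit{state}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\Po}{\mathrm{Po}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\title{Smoothed Simulation of Population Protocols\\ Has Polynomial Cost in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
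\maketitle

\begin{abstract}
Under the smoothed scheduler of Schwartzman and Sudo, an adaptive adversary proposes every interaction among $n$ agents, and each proposal is replaced by a uniformly random one with probability $p$. They showed that leader election remains fast, and asked whether the results for the uniformly random scheduler survive in general. We give a general transformation that makes protocols robust, and we show that its slowdown is optimal up to a polynomial.

From any protocol with $s\le\poly(n)$ states we construct one with $\tO(s^2)$ states that, against every adversary, reproduces the joint distribution of the agents' states after any polynomial number of units of parallel time under the uniformly random scheduler. The slowdown is $\tO(s^2/p)$ and the total variation error is $1/\poly(n)$. As in the original model, every interaction comes with a fair bit, and $n$ and $p$ are known up to constant factors. Hence every task that is solvable with high probability using polylogarithmic states and parallel time remains so for $p\ge 1/\polylog n$. Correctness with probability $1$ can be preserved as well.

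Conversely, for $p\le 1/2$ and $2\le s\le n$, every protocol with $\polylog n$ \emph{bits} per agent that reproduces this joint distribution for the voter model with $s$ opinions, with error $1/n$, has slowdown $\tilde\Omega(s^{1/8}+1/p)$. The dependence on $s$ is forced by an adversary that chooses a single interaction.
\end{abstract}

\section{Introduction}
A population protocol \cite{AAD+06} is run by $n$ anonymous agents with small memories. In each step a scheduler selects two agents, and they update their states by a common rule. Running times are almost always analyzed for the \emph{uniformly random scheduler}, and $n$ steps count as one unit of \emph{parallel time}. For this scheduler, leader election \cite{BGK20}, exact majority \cite{DEG+21} and many other tasks can be solved with polylogarithmically many states in polylogarithmic parallel time.

\myparagraph{Motivation}
Real populations are not perfectly mixed. Schwartzman and Sudo \cite{SS21} therefore introduced the \emph{smoothed scheduler}, in which each step is uniformly random with probability $p$ and is otherwise chosen by an adversary who knows the entire past. They observed that the standard phase clocks break for every constant $p<1$. They then designed a new clock, and used it to elect a leader in $O(p^{-2}n\log^3 n)$ steps.

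The question behind their work is broader than leader election: how much of the theory depends on perfect mixing? A robust clock does not settle it. A clock helps when additional interactions are harmless, as they are for an epidemic. Many protocols, however, use the scheduler as a source of \emph{unbiased samples}. Opinion dynamics, oscillators and protocols that estimate frequencies are of this kind, and often the distribution of the outcome is the very thing they are meant to produce. An adversary who selects most of the interactions controls these samples, however well the agents are synchronized. We ask whether the agents can recover the uniformly random scheduler itself, and at what cost.

\myparagraph{Our model and results}
We use the main model of \cite{SS21}: the adversary is adaptive, each interaction provides one fair bit, and the agents know $n$ and $p$ up to constant factors. The notations $\tO$ and $\tilde\Omega$ hide factors polylogarithmic in $n/p$. A \emph{simulator} for a protocol $P$ runs under the smoothed scheduler, and each agent outputs a state of $P$. For every adversary, the vector of all $n$ outputs must be close in total variation to the configuration of $P$ under the uniformly random scheduler. We prove three results.

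\begin{enumerate}
\item \emph{Every protocol has a simulator} (Theorem~\ref{thm:sim}). For $s,T\le\poly(n)$, we simulate $Tn$ steps of any $s$-state protocol in $\tO(s^2Tn/p)$ steps, using $\tO(s^2)$ states, with error $1/\poly(n)$. Thus the adversary cannot noticeably change the probability of \emph{any} event concerning the outputs.

\item \emph{Stabilization is preserved} (Theorem~\ref{thm:stable}). Suppose that the protocol solves a task with probability $1$, and stabilizes within $Tn$ steps with high probability. With $\poly(s,T)\polylog(n/p)$ states, the task is solved with probability $1$ under the smoothed scheduler, within $\tO(s^2Tn/p)$ steps with high probability. Exact majority, which was left for future work in \cite{SS21}, is one instance.

\item \emph{The polynomial dependence on $s$ is necessary} (Theorem~\ref{thm:lower}). In the \emph{voter model}, the initiator copies the opinion of the responder. A simulator for $n$ steps of this protocol with $s$ opinions, which has $w$ bits per agent, slowdown $T$ and error $\epsilon$, satisfies
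\[
w^3T^8=\Omega\big((1-p)\min\{s,n,1/\epsilon\}\big).
\]
No assumption is made on how the simulator works, and the adversary proposes uniformly random pairs in all steps but one. For small $\epsilon$ we also have $T=\Omega(1/p)$.
\end{enumerate}

So for $p\le1/2$, $s\le n$, error $1/n$ and polylogarithmically many bits per agent, the best possible worst-case slowdown is $(s/p)^{\Theta(1)}$, up to polylogarithmic factors. For constant $p$, all protocols with polylogarithmically many \emph{states} can be made robust at polylogarithmic cost. For protocols with logarithmically many \emph{bits} the cost can be $n^{\Omega(1)}$, even when the protocol has a single rule.

The exponents of $s$ in our bounds, $2$ and $1/8$, do not match. The lower bound is about reproducing the distribution of the individual agents' states, and does not show that some predicate is hard to compute. The stabilization time in the second result is bounded with high probability, and we make no claim about its expectation.

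\myparagraph{Techniques}
Our simulator never lets a real meeting decide who interacts in $P$. It uses meetings only for broadcasting and exact counting, whose results the adversary cannot affect. The population draws a description of $\Theta(n)$ random steps that has polylogarithmic length, and carries it out by selecting random sets of prescribed sizes. With high probability the outcome is a fixed function of the agents' coins.

For the lower bound, we show that in a fast protocol with small memory there is a moment at which one interaction can make an unlikely output likely. The difficulty is that a simulator may encode the opinions in any way, and may use later coins to scramble the effect of earlier meetings. We prove that, whatever the encoding, the opinion an agent will output lies in one of two short lists. One is determined by its present state and the other by its future observations. The adversary acts when the output passes from the second list to the first.

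\subsection{Related Work}
The closest work is \cite{SS21}, and our clock is a variant of theirs. We are not aware of an earlier general simulation for the smoothed scheduler, or of a lower bound for such simulations. Beauquier et al.~\cite{BBBG15} study solvability under schedules with imperfect randomness, measured by Kolmogorov complexity, against an oblivious adversary. Condon, Emek and Harlev \cite{CEH23} study running times of reaction networks under a weakly fair adversary. Haeupler et al.~\cite{HKRS25} compute approximate means and quantiles by gossip when an adversary corrupts messages.

Alistarh, Gelashvili and Rybicki \cite{AGR21} simulate a synchronous clique model on regular graphs by shuffling tokens. Their scheduler is random and does not react to the states. Under the uniformly random scheduler, populations can run centralized programs: see Angluin, Aspnes and Eisenstat \cite{AAE08}, Kosowski and Uzna\'nski \cite{KU18}, and the recent word-RAM simulation of G\k{a}sieniec, Grodzicki and Stachowiak \cite{GGS26}. Our controller follows this idea. Counting by averaging appears in \cite{DEM+18,BKR19}, and combining a fast protocol with a backup is standard \cite{AAG18}.

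Berenbrink et al.~\cite{BHK+20} simulate protocols on an ordinary computer by processing about $\sqrt n$ disjoint interactions at once; see also \cite{PD25}. Algorithm~\ref{alg:instr} is a distributed version of their batch step. Batches of that size are too small for us, so we prove the sampling lemma that we need. It uses Boltzmann sampling \cite{DFLS04}, the rejection step of Arratia and DeSalvo \cite{AD16}, and the recursive method \cite{FZV94}. In the lower bound, attacking a jump of a conditional probability goes back to Cleve and Impagliazzo \cite{CI93}. Lemma~\ref{lem:few} is in the spirit of the lower bounds for simultaneous messages \cite{BGKL03}.

\section{Preliminaries}

\subsection{Population Protocols}
Let $V$ be the set of agents, where $n=|V|$ is sufficiently large. A protocol $P$ has a state set $Q$ and a transition function $\delta=(\delta_1,\delta_2):Q\times Q\times\{0,1\}\to Q\times Q$, together with input and output maps. A \emph{configuration} is a map $C:V\to Q$. In step $t=0,1,\dots$ the scheduler selects an ordered pair $\gamma_t=(u,v)$ of distinct agents, the \emph{initiator} and the \emph{responder}. A fair bit $b_t$ is then drawn, and $C_{t+1}$ is obtained from $C_t$ by giving $u$ and $v$ the states $\delta(C_t(u),C_t(v),b_t)$.

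An event holds \emph{with high probability} if it fails with probability $O(n^{-\alpha})$, where the constant $\alpha$ can be made as large as desired by adjusting the constants of the protocol. Polynomially many such events hold simultaneously with high probability. Logarithms are to base $2$.

\subsection{Schedulers}
The uniformly random scheduler $\Gamma_u$ draws the pairs independently and uniformly. Under the smoothed scheduler $\Gamma_s$ with parameter $p\in(0,1]$, an adversary proposes $\gamma_t$ knowing all earlier pairs and bits, and thus all states. With probability $p$, independently, the proposal is replaced by a uniformly random pair. The adversary may be randomized, so $\Gamma_u$ is a special case of $\Gamma_s$.

Our protocols are given $n'$ and $p'$ with $n\le n'=O(n)$ and $p\ge p'=\Omega(p)$. We write $n$ and $p$ for these estimates when we set parameters. The lower bound holds even if $n$ and $p$ are known exactly.

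\subsection{Simulators and tasks}
\begin{definition}\label{def:sim}
A \emph{simulator} for $P$ is a protocol whose inputs and outputs are states of $P$. It \emph{simulates $t$ steps of $P$ in $\tau$ steps with error $\epsilon$} if the following holds for every input $C_0\in Q^V$ and every adversary. The vector of outputs after $\tau$ steps of $\Gamma_s$ is within total variation distance $\epsilon$ of the configuration $C_t$ that $P$ reaches from $C_0$ under $\Gamma_u$. The \emph{slowdown} is $\tau/t$.
\end{definition}

A \emph{task} specifies the legal output vectors for each allowed input vector. An execution has \emph{stabilized} if its outputs are legal and no continuation changes any output. A protocol \emph{solves} the task if it stabilizes with probability $1$ on every allowed input. This is equivalent to requiring that every finite execution can be extended to a stabilized one, both for $\Gamma_u$ and for $\Gamma_s$. Indeed, there are finitely many configurations, and any prescribed $r$ steps occur next with probability at least $(p/2n^2)^r$.

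\subsection{One-way epidemic and averaging}
In a \emph{one-way epidemic}, an initiator becomes informed when its responder is informed. In \emph{averaging}, each agent holds an integer \emph{load} in $[-4,4]$, and two agents with loads $x,y$ replace them by $\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$. For a sufficiently large constant $c_0$, let
\[
D=\lceil c_0\,p^{-1}n\log(n/p)\rceil,\qquad S=\lceil\log(4D)\rceil .
\]

\begin{lemma}\label{lem:window}
After any history, each of the following holds with high probability for the next $D$ steps of $\Gamma_s$.
\begin{enumerate}
\item An epidemic with at least one informed agent informs everyone.
\item Every agent is the initiator at least $S$ times.
\item Averaging brings every load to distance less than $3/2$ from the mean load, where it stays.
\end{enumerate}
\end{lemma}
\begin{proof}
With high probability $\Omega(c_0n\log(n/p))$ of the steps are random. An epidemic needs $O(n\log n)$ random steps with high probability \cite{AAE08}, and other steps only help it. The second item is a Chernoff bound.

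Let $\mu$ be the mean load, $a=\lceil\mu+1/2\rceil$ and $\Phi=\sum_v\max\{x_v-a,0\}\le 8n$. No interaction increases $\Phi$, and an interaction between a load above $a$ and a load below $a$ decreases it by at least $1$. If $\Phi>0$, then at least $\Phi/8$ loads are above $a$. At least $n/16$ loads are below $a$, because $\mu\le a-1/2$. Thus each step multiplies $\E[\Phi]$ by $1-\Omega(p/n)$, and with high probability $\Phi=0$ after $D$ steps. All loads are then at most $a<\mu+3/2$. The other direction is symmetric.
\end{proof}

\subsection{Probabilistic tools}
We use the following consequence of Azuma's inequality. If each of $r$ trials succeeds with probability at least $1/2$ given the past, then at least $r/4$ succeed, except with probability $e^{-\Omega(r)}$.

We also use the standard fact that a binomial or Poisson variable with parameters at most $\poly(n)$ can be sampled in $\polylog n$ bit operations with total variation error $n^{-\alpha}$. For instance, if its variance is $\sigma^2$, one proposes a uniform integer within $O((\sigma+1)\log n)$ of the mean. The proposal is accepted with the ratio of its probability to that of the mode, computed from Stirling's series. A multinomial variable is sampled as a sequence of binomials.

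\section{Simulator implementation for $\Gamma_s$}

\subsection{Why simple approaches fail}
One could use a clock to let each agent take part in one simulated interaction per hour. The adversary then pairs up most agents as soon as the hour starts. One could also shuffle the simulated states before they interact, as in \cite{AGR21}. But the adversary sees where the states went, and pairs them up in their new positions. Finally, an agent could use its own coins to decide in advance which state it wants to meet. This requires the right distribution of requests, and the requests have to match up exactly. Moreover, the adversary can keep the last two matching agents apart for $\Theta(n^2/p)$ steps. In our simulator, two agents that interact in $P$ do not have to meet at all.

\subsection{Our algorithm}
The simulator has three layers.

\myparagraph{Rounds}
The lowest layer implements a \emph{synchronous machine}. In each round of this machine, every agent receives a private fair bit, and then submits a bit (its \emph{beep}) and a load in $[-4,4]$. It gets back the OR of all beeps and a new load, and updates its local state. The new loads are integers with the same mean as the submitted ones, and each is at distance less than $3/2$ from this mean. Apart from that, the adversary may choose them.

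Rounds are timed by Algorithm~\ref{alg:clock}, which advances on runs of heads as in \cite{SS21}. The \emph{hour} of an agent is $\lfloor\minute/M\rfloor$, where $M=\Theta(\log n)$ is sufficiently large. On entering an hour, an agent performs the update for the previous round and becomes inactive. The bit of its next interaction as an initiator is its private bit. It then sets its beep and load, and becomes active. Two active agents with the same hour take the OR of their beeps and average their loads. Initially all agents are inactive, and both clock variables are $0$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Clock update for the interaction $(u,v)$ with bit $b$}\label{alg:clock}
\lIf{$u.\minute<v.\minute$}{$u.\minute\gets v.\minute$, $u.\second\gets0$}
\lElseIf{$b=0$}{$u.\second\gets0$}
\lElseIf{$u.\second<S-1$}{$u.\second\gets u.\second+1$}
\lElse{$u.\minute\gets u.\minute+1$, $u.\second\gets0$}
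\end{algorithm}

\myparagraph{The controller}
On the synchronous machine we run a probabilistic Turing machine, the \emph{controller}, with $\polylog n$ tape cells and control states. All agents know its control state, which serves as a command to them. Each agent stores a variable $\state\in Q$, a register that can hold a second state of $P$, a \emph{label} of $O(\log\log n)$ bits, and constantly many flags that represent sets. A command tells the agents to combine flags, or tells the flagged agents to test one bit of a variable, to write one bit of the register or the label, to store a private bit, or to apply $\delta$ to $\state$ and the register. The controller has two subroutines. $\textsc{Count}(U)$ writes $|U|$ on the tape, and $\textsc{Select}(U,N)$ flags a uniformly random $N$-element subset of $U$.

\myparagraph{Plans}
An \emph{instruction} $(N;\ell_1,\ell_2\to\ell_3,\ell_4)$ has the following meaning. Choose $N$ disjoint ordered pairs of agents uniformly at random, with initiators labeled $\ell_1$ and responders labeled $\ell_2$. Let each pair interact according to $P$ with a new fair bit. Then give the initiators the label $\ell_3$ and the responders the label $\ell_4$. A \emph{plan} is a sequence of instructions, executed in order after all agents have received the label \textsf{fresh}.

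The controller first finds the exact value of $n$. It splits every $n$ steps of $P$ into $100$ batches of $\lfloor n/100\rfloor$ or $\lceil n/100\rceil$ steps. For each batch it draws a plan by Lemma~\ref{lem:plan}, and executes its instructions by Algorithm~\ref{alg:instr}. After $100T$ batches it halts. The variable $\state$ is initialized to the input, serves as the output, and is never changed once the agent knows that the controller has halted.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Executing the instruction $(N;\ell_1,\ell_2\to\ell_3,\ell_4)$}\label{alg:instr}
$I\gets\textsc{Select}(\text{agents labeled }\ell_1,\ N)$\;
$R\gets\textsc{Select}(\text{agents outside $I$ labeled }\ell_2,\ N)$\;
every agent in $R$ stores a private bit\;
\ForEach{$q\in Q$}{
  $I'\gets\{u\in I: u.\state=q\}$\;
  $R'\gets\textsc{Select}(R,\textsc{Count}(I'))$\;
  \ForEach{$(q',b)\in Q\times\{0,1\}$}{
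    $R''\gets\{v\in R': v.\state=q'\text{ and $v$ stores }b\}$\;
    $I''\gets\textsc{Select}(I',\textsc{Count}(R''))$\;
    agents in $I''$ take state $\delta_1(q,q',b)$ and agents in $R''$ take state $\delta_2(q,q',b)$\label{line:update}\;
    agents in $I''$ take label $\ell_3$ and leave $I$ and $I'$\;
    agents in $R''$ take label $\ell_4$ and leave $R$ and $R'$\;
  }
}
\end{algorithm}

\subsection{Analysis}
\myparagraph{Implementing the rounds}
We begin with the only layer that is exposed to the scheduler.

\begin{lemma}\label{lem:rounds}
With high probability, any $r\le\poly(n)$ rounds of the synchronous machine are executed correctly within $\tO(rn/p)$ steps of $\Gamma_s$. The number of states grows by a factor $O(SM)$. The private bits can be regarded as the entries of a table of independent fair bits, indexed by agents and rounds.
\end{lemma}
\begin{proof}
For now let $\minute$ be unbounded, and let $t_j$ be the first time at which its maximum is $j$. An \emph{attempt} is a run of coin flips by one agent that starts at $\second=0$ and ends when $\second$ is next reset. It succeeds if it consists of $S$ ones.

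An agent that acquires minute $j$ resets $\second$. So minute $j+1$ is created by an attempt that starts at time $t_j$ or later. At most $D$ attempts start in $D$ steps. Hence, given the history up to $t_j$, we have $t_{j+1}-t_j\le D$ with probability at most $D2^{-S}\le1/4$.

Next, consider any time at which the maximum is $j$, and follow the execution until the maximum increases. With high probability all agents have minute $j$ after $D$ steps. From then on every step is a coin flip. At most $n$ attempts are already in progress, and an attempt has at most $S$ flips, so $2^S$ new attempts start within $(2^S+n)S$ steps. Draw $S$ bits in advance for each of them, and reveal a bit only when it is used. With probability at least $1-1/e$ one of these strings consists of ones. The adversary can delay this attempt, but by Lemma~\ref{lem:window} it is completed within $D$ more steps with high probability. So the maximum increases within $O(SD)$ steps with probability at least $1/2$.

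By Azuma's inequality, with high probability
\[
3D\le t_{j+M}-t_j=O(MSD)\qquad\text{for all }j\le (r+1)M .
\]
Apply Lemma~\ref{lem:window} to the three windows of $D$ steps that follow $t_{hM}$. In the first all agents enter hour $h$, in the second they all become active, and in the third the OR and the averaging are completed. This is a correct round.

Also, at time $t_j$ all agents have minute at least $j-M$, since the epidemic that started at $t_{j-M}$ has finished. Two minutes therefore differ by at most $M$, and it suffices to store them modulo $3M$.

Finally, whether $b_t$ is used as the private bit of $v$ for round $h$ is determined before $b_t$ is drawn. Reading it from entry $(v,h)$ of a hidden table of independent fair bits does not change the distribution of the execution.
\end{proof}

\myparagraph{Implementing the controller}
In the synchronous machine the adversary still has some choice over the loads. We now remove its effect.

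\begin{lemma}\label{lem:controller}
After $\polylog n$ rounds of initialization, the synchronous machine runs the controller with $O(1)$ rounds per step and $\polylog n$ rounds per call to \textsc{Count} or \textsc{Select}. The number of states grows by a factor $\polylog n$. Outside an event of probability $O(n^{-\alpha})$ that depends only on the private bits, the result of $\poly(n)$ steps and calls is a function of the input and the private bits. Each call to \textsc{Select} has total variation error $O(n^{-\alpha})$.
\end{lemma}
\begin{proof}
Let $k=\Theta(\log n)$ be sufficiently large. To elect one agent from a set of candidates, the candidates beep their private bits for $k$ rounds. A candidate drops out if it beeps $0$ and hears $1$. The winner is unique except with probability $n^22^{-k}$. Repeating this, we elect a different owner for each tape cell. Every agent stores the control state and the head position. In a step of the controller, the owner of the scanned cell beeps its symbol and a random bit, and all agents perform the transition.

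For $\textsc{Count}(U)$, the members of $U$ submit load $1$ and the others submit $0$, so the mean is $\mu_0=|U|/n$. For $i=0,\dots,k-1$, the owner of the first cell announces its new load $d_i$ by beeps, and then every agent whose new load was $x$ submits $2(x-d_i)$. New loads differ by at most $2$, so this number lies in $[-4,4]$. The means satisfy $\mu_{i+1}=2(\mu_i-d_i)$, and therefore
\[
\Big|\,|U|/n-\sum_{i<k}d_i2^{-i}\Big|\le 4\cdot2^{-k}.
\]
When $U$ consists of the owner of the first cell, this determines $n$. After that it determines $|U|$ for any $U$. The digits $d_i$ may depend on the adversary, but $|U|$ does not. We pad the subroutine to a fixed number of rounds and erase its working data, so nothing that happens later depends on the digits.

For $\textsc{Select}(U,N)$, repeat the following $k$ times. Count the set $H$ of members of $U$ whose new private bit is $1$. If $|H|>N$, replace $U$ by $H$. Otherwise select all of $H$, remove it from $U$, and subtract $|H|$ from $N$. At the end, select the rest of $U$ if $N>0$. Except with probability $n^22^{-k}$, the $k$-bit strings of the agents are distinct. In that case we have selected the $N$ members with the largest strings, and by symmetry they form a uniformly random subset.
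\end{proof}

\begin{lemma}\label{lem:instr}
If \textsc{Count} and \textsc{Select} are exact, the states and labels produced by Algorithm~\ref{alg:instr} have the distribution prescribed by the instruction.
\end{lemma}
\begin{proof}
The instruction amounts to choosing $I$ and $R$ as in the algorithm, a fair bit for each member of $R$, and a uniformly random bijection $f:I\to R$. We expose $f$ gradually. Given what was exposed so far, the image of $I'$ is a uniformly random subset $R'$ of the remaining responders, of size $|I'|$. The restriction of $f$ to $I'$ is then a uniformly random bijection onto $R'$. Hence the preimage of each $R''$ is a uniformly random subset $I''$ of the remaining part of $I'$, of size $|R''|$. These are the choices that the algorithm makes, and they determine all new states and labels.
\end{proof}

\myparagraph{Drawing a plan}
Fix $m\in\{\lfloor n/100\rfloor,\lceil n/100\rceil\}$. A uniformly random schedule of $m$ steps defines a multigraph on $V$, whose edges are oriented and ordered by time. Let $N_j$ be the number of its components that are trees with $j$ vertices. The other components together have $y$ vertices and $x\ge y$ edges. Number these vertices by $[y]=\{1,\dots,y\}$ uniformly at random, and let $\omega\in([y]^2)^x$ be the sequence of their interactions. We call $((N_j)_{j\ge1},y,\omega)$ the \emph{census} of the schedule.

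\begin{lemma}\label{lem:census}
Given $n$ and $m$, the census can be sampled in $\polylog n$ time with total variation error $O(n^{-\alpha})$. The sample has $x\le K$ and $N_j=0$ for all $j>K$, where $K=O(\log n)$.
\end{lemma}
\begin{proof}
A census is \emph{feasible} if all $N_j\ge0$, the multigraph of $\omega$ on $[y]$ has no loops and no tree components, and
\begin{equation}\label{eq:feasible}
y+\sum_j jN_j=n,\qquad x+\sum_j(j-1)N_j=m .
\end{equation}
There are $j^{j-2}2^{j-1}$ oriented trees on $j$ given vertices. So a feasible census has probability
\[
\frac{n!\,m!}{(n(n-1))^m}\cdot\frac1{x!\,y!}\prod_j\frac1{N_j!}\Big(\frac{j^{j-2}2^{j-1}}{j!}\Big)^{N_j}.
\]
Put $c=2m/n$, $\xi=ne^{-c}$ and $\zeta=c/(2n)$. We multiply by the constant $\xi^n\zeta^m$ and use \eqref{eq:feasible}. This shows that the probability is proportional to
\begin{equation}\label{eq:weight}
\frac{\xi^y\zeta^x}{x!\,y!}\prod_j\Po(\lambda_j;N_j),\qquad\text{where }\lambda_j=\frac nc\cdot\frac{j^{j-2}}{j!}(ce^{-c})^j
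\end{equation}
and $\Po(\lambda;\cdot)$ is the Poisson mass function. For $0<c\le1$ we have the classical identities \cite{ER60}
\[
\sum_{j\ge1}\frac{j^{j-1}}{j!}(ce^{-c})^j=c,\qquad \sum_{j\ge1}\frac{j^{j-2}}{j!}(ce^{-c})^j=c-\frac{c^2}2 .
\]
They give $\sum_jj\lambda_j=n$ and $\sum_j(j-1)\lambda_j=m$. Moreover, $\lambda_j\le(n/c)(ce)^j$ and $\lambda_1,\lambda_2=\Theta(n)$.

We sample by rejection. Draw $x\ge0$ with probability $2^{-x-1}$, then $y$ uniformly from $\{0,\dots,x\}$, and then $\omega$ uniformly from $([y]^2)^x$, rejecting if this set is empty. Draw $N_j\sim\Po(\lambda_j)$ independently for $j\ge3$, and solve \eqref{eq:feasible} for $N_1$ and $N_2$. Reject an infeasible result. Accept a feasible one with probability
\[
\beta(x,y)\prod_{j=1,2}\frac{\Po(\lambda_j;N_j)}{\max_i\Po(\lambda_j;i)},\qquad\text{where }\beta(x,y)=2^x(x+1)\,y^{2x}\frac{\xi^y\zeta^x}{x!\,y!}.
\]
Here $\beta(0,0)=1$. For $1\le y\le\min\{x,n\}$, the bound $i!\ge(i/e)^i$ gives
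\[
\beta(x,y)\le4^x(y/x)^x(y/n)^{x-y}(c/2)^xe^{x+y}\le(2e^2c)^x\le1 .
\]
So the rule is well defined, and an accepted sample has distribution \eqref{eq:weight}.

With probability $1/2$ we draw $x=0$. In that case $N_1$ and $N_2$ have means $\lambda_1$ and $\lambda_2$, and variances $O(\sum_jj^2\lambda_j)=O(n)$. By Chebyshev's inequality, with probability at least $1/2$ both are within $O(\sqrt n)$ of their means. By Stirling's formula they are then accepted with probability $\Omega(1)$. Hence $O(\log n)$ trials suffice with high probability. Also with high probability, no trial has $x>K$, or $N_j>0$ for some $j>K$. We may therefore omit these possibilities, and then each trial takes $\polylog n$ time.
\end{proof}

There are $\Theta(n)$ tree components, so a plan cannot list them. Instead, we give the interactions local descriptions that are detailed enough for interactions with equal descriptions to be interchangeable.

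\begin{lemma}\label{lem:plan}
Given $n$ and $m$, one can draw in $\polylog n$ time a plan with labels of $O(\log\log n)$ bits that has the following property. For every protocol and every configuration $C_0$, the configuration obtained by drawing the plan and executing it is within total variation distance $O(n^{-\alpha})$ of $C_m$ under $\Gamma_u$.
\end{lemma}
\begin{proof}
Draw the census by Lemma~\ref{lem:census}, and consider a uniformly random schedule with this census.

\emph{Circuits.} View each interaction of a tree component as a \emph{gate}, with an in-port and an out-port for the initiator, and the same for the responder. For every two consecutive interactions of an agent, join the corresponding out-port and in-port by a \emph{wire}. The remaining ports are \emph{free}. A component with $k\ge1$ interactions has $k+1$ agents, and hence $2k-(k+1)=k-1$ wires. So its gates and wires form a tree, which we call its \emph{circuit}. Conversely, take any such tree with $k$ gates, an order of the gates in which all wires point forward, and an assignment of distinct agents to the $k+1$ free in-ports. Together they describe a tree component.

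\emph{Types.} Root each circuit at its earliest gate. Give the root height $0$, and let the height increase by $1$ along every wire, from its out-port to its in-port. Label the wire between a gate $g$ and its child $g'$ by $(d,h,a,z)$. Here $h$ is the height of $g$, $h+d$ is the height of $g'$, and $a$ and $z$ are the numbers of gates in the subtree of $g'$ that are earlier and later than $g$. The \emph{type} of a gate lists the labels on its four ports, marks the free ports, and says which port leads to the parent, if any. There are $O(K^3)$ labels and $O(K^{12})$ types.

For a type whose child wires have labels $\ell_i=(d_i,h_i,a_i,z_i)$, let $a^*=\sum_ia_i$ and $z^*=\sum_iz_i$. A gate of this type has position $a^*+1$ in its own subtree. The height of the type is $0$ for a root type, and $h+d$ if its parent wire has label $(d,h,a,z)$. We consider only \emph{consistent} types, which satisfy the following conditions.
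\begin{itemize}
\item Every $h_i$ is the height of the type, and $d_i=1$ on out-ports and $d_i=-1$ on in-ports.
\item A root type has $a^*=0$.
\item If the parent wire has label $(d,h,a,z)$, then $a^*+z^*+1=a+z$. If $d=1$, it uses an in-port and $a^*\ge a$. If $d=-1$, it uses an out-port and $a^*<a$.
\end{itemize}
All types that occur in a schedule are consistent. Define the weight of a type $\kappa$ as
\[
\phi(\kappa)=\frac{a^*!}{\prod_ia_i!}\cdot\frac{z^*!}{\prod_iz_i!}.
\]
For any rooted circuit labeled with consistent types, exactly $\prod_g\phi(\kappa_g)$ orders of its gates produce these labels. To see this, build the order from the leaves upward. At a gate $g$, cut the order of the $i$-th child subtree after $a_i$ gates, interleave the prefixes, place $g$, and interleave the suffixes. There are $\phi(\kappa_g)$ ways to do so. Consistency says that the wires point forward and that the root comes first.

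\emph{Sampling the number of gates of each type.} By induction on $a+z$, compute
\[
W(\ell)=\sum_{\kappa\text{ with parent label }\ell}\psi(\kappa),\qquad\text{where }\psi(\kappa)=\phi(\kappa)\prod_iW(\ell_i).
\]
These integers have $\polylog n$ bits. Given their vertex sets, the tree components are independent and uniformly random, and each ordered circuit with $k$ gates corresponds to $(k+1)!$ components. So a labeled circuit has probability proportional to $\prod_g\phi(\kappa_g)$, and it can be generated from the top down. The root type is chosen proportionally to $\psi$ among the root types with $z^*=k-1$. For each child wire with label $\ell$, the type at its other end is chosen independently, with probability $\psi(\kappa)/W(\ell)$.

We only need the total number $n_\kappa$ of gates of each type. To sample these numbers, we draw one multinomial variable for the roots of each size, and then one for each label, in decreasing order of $a+z$. This takes $\polylog n$ time.

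\emph{The plan.} The plan starts with one instruction with $N=1$ for each interaction of $\omega$. Vertex $i\in[y]$ is taken from the label \textsf{fresh} at its first occurrence, and from then on keeps a label reserved for $i$. Next, for each type $\kappa$ in increasing order of height, the plan has the instruction $(n_\kappa;\ell_1,\ell_2\to\ell_3,\ell_4)$, which lists the labels on the in-ports and out-ports of $\kappa$. A free in-port is read as \textsf{fresh}, and a free out-port as \textsf{done}.

\emph{Correctness.} Condition on the census and on all $n_\kappa$, and take $n_\kappa$ numbered gates of each type. A \emph{wiring} consists of a bijection between the out-ports and the in-ports of each wire label, and an injection from $[y]$ and the free in-ports into $V$. A schedule gives a wiring when we number its gates of each type uniformly at random. The final configuration depends only on $C_0$, the wiring and the bits of the interactions.

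Every wiring joins parent ports to child ports, by the conditions on $d$. The quantity $a^*+z^*$ strictly increases from a child to its parent. So every wiring is a forest of circuits with consistent types, whose sizes $k_1,k_2,\dots$ are determined by the root types. The number of numbered schedules that give this wiring is therefore
\[
\frac{m!}{x!\prod_ik_i!}\prod_\kappa\phi(\kappa)^{n_\kappa},
\]
which is the same for all wirings. Thus the wiring of the random schedule is uniformly random.

When the plan is executed, each free in-port and each vertex of $[y]$ receives a uniformly random unused agent. Each other in-port receives a uniformly random unused out-port with the same label. All out-ports with this label belong to gates that are one level lower, and these have already been executed. So the plan also produces a uniformly random wiring.
\end{proof}

Putting the layers together, we obtain our first main result.

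\begin{theorem}\label{thm:sim}
Let $\alpha\ge1$ be a constant, and suppose that $n$ and $p\in(0,1]$ are known up to constant factors. For every protocol $P$ with $s\le n^\alpha$ states and every positive integer $T\le n^\alpha$, there is a simulator with $\tO(s^2)$ states that simulates $Tn$ steps of $P$ in $\tO(s^2Tn/p)$ steps of $\Gamma_s$ with error $O(n^{-\alpha})$.
\end{theorem}
\begin{proof}
The controller stores one plan, its working data and a few counters, so $\polylog n$ cells suffice. It executes $100T$ plans of $\polylog n$ instructions, and each instruction takes $s^2\polylog n$ rounds. Lemma~\ref{lem:rounds} gives the running time. An agent stores two states of $P$ and $O(\log\log(n/p))$ further bits.

By Lemmas~\ref{lem:rounds} and~\ref{lem:controller}, with high probability the final output vector equals a fixed function of $C_0$ and the table of private bits. Neither this function nor the distribution of the table depends on the adversary. By Lemmas~\ref{lem:instr} and~\ref{lem:plan}, the value of the function is distributed as $C_{Tn}$, up to the errors of the plans and of the calls to \textsc{Select}. There are polynomially many of these errors, so their sum is $O(n^{-\alpha})$ when the lemmas are applied with a larger constant.
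\end{proof}

\section{Stabilizing protocols}
The simulator fails with a small probability. For example, the sets $I''$ and $R''$ may then have different sizes, and the resulting configuration may be unreachable in $P$. To obtain correctness with probability $1$, it is enough to detect this one kind of failure with certainty. We make three changes.

\begin{enumerate}
\item \emph{A fixed timetable.} We store $\minute$ without the modulus, and stop it at the start of a \emph{final hour}. We pad all plans and computations to fixed lengths. Line~\ref{line:update} of Algorithm~\ref{alg:instr} is then performed on entering certain predetermined \emph{update hours}, each with a predetermined triple $(q,q',b)$. Whatever its other variables say, before the final hour an agent changes $\state$ only on entering an update hour. It does so either as an initiator, from $q$ to $\delta_1(q,q',b)$, or as a responder, from $q'$ to $\delta_2(q,q',b)$.

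\item \emph{An audit.} Let $k=\lceil\log n'\rceil+1$. For each update hour $h$, the hours $h,\dots,h+k$ are reserved for an audit. On entering hour $h$, an agent sets a separate audit load to $1$ if it acts as an initiator, to $-1$ if it acts as a responder, and to $0$ otherwise. Agents with the same hour average their audit loads. On leaving any of these $k+1$ hours, an agent checks that its audit load is in $\{-1,0,1\}$, and doubles it unless the audit is over. An agent that fails a check, or ever skips an hour, raises a permanent \emph{alarm}, which spreads by epidemic.

\item \emph{Two ways to finish.} Two agents in the final hour apply $\delta$ to their $\state$ variables whenever they meet. In addition, every agent runs a backup copy of $P$ from the start, on the actual interactions. It takes its output from the backup if it has heard an alarm, and from $\state$ otherwise.
\end{enumerate}

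\begin{lemma}\label{lem:audit}
In any execution in which all agents reach the final hour and no alarm is raised, the vector of $\state$ variables is reachable in $P$ from the initial configuration.
\end{lemma}
\begin{proof}
Fix an update hour $h$. Give an audit load $x$ held in hour $h+i$ the weight $x2^{-i}$. Averaging within an hour and doubling between hours both preserve the total weight. Every agent passes through the whole audit, so the sum of the weights at entry equals the sum at exit. The first sum is the number of initiators minus the number of responders. The second has absolute value at most $n2^{-k}<1$. Hence the two numbers are equal, and the changes of hour $h$ can be paired into disjoint interactions of $P$.

List these interactions by update hour, followed by the interactions that took place in the final hour. The list respects the order of changes at every agent, so it is an execution of $P$.
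\end{proof}

\begin{theorem}\label{thm:stable}
Under the assumptions of Theorem~\ref{thm:sim}, suppose that $P$ solves a task under $\Gamma_u$, and stabilizes within $Tn$ steps with probability at least $1-\epsilon$ on every allowed input. Then there is a protocol with $\poly(s,T)\polylog(n/p)$ states that solves the task under $\Gamma_s$ with probability $1$, and stabilizes within $\tO(s^2Tn/p)$ steps with probability at least $1-\epsilon-O(n^{-\alpha})$.
\end{theorem}
\begin{proof}
There are $s^2T\polylog n$ hours, which gives the bound on the number of states. Any finite execution can be extended until all agents are in the final hour, after which no new alarm can arise. If there is an alarm, we spread it, and extend the execution until the backup stabilizes. If there is none, then by Lemma~\ref{lem:audit} we can extend it until the $\state$ variables stabilize. So the task is solved with probability $1$.

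With high probability the simulation runs as in Theorem~\ref{thm:sim}. Then no hour is skipped and the audit loads have mean $0$, so by Lemma~\ref{lem:window} all checks pass with high probability. Except with probability $\epsilon+O(n^{-\alpha})$, the states with which the agents enter the final hour form a stabilized configuration of $P$. In that case the new protocol has stabilized once the last agent enters the final hour.
\end{proof}

\section{Lower bound}
The \emph{voter model} with $s$ opinions has $s$ states and the rule $\delta(q,q',b)=(q',q')$. Fix $p<1$ and a simulator with at most $2^w$ states, where $w\ge3$ is an integer. Suppose that it simulates $n$ steps of the voter model in $\tau\ge1$ steps with error $\epsilon$, and let $T=\lceil\tau/n\rceil$. For a sufficiently large integer constant $c$, define
\[
L=cT,\qquad B=6wL,\qquad A=2LB,\qquad R=11L,\qquad k=\Big\lceil\frac{c\,w^3L^7}{1-p}\Big\rceil .
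\]
We assume that
\begin{equation}\label{eq:assume}
\min\{s,n,1/\epsilon\}>kR
\end{equation}
and derive a contradiction. Until we reach it, the constants in $O(\cdot)$ do not depend on $c$.

Unless an adversary is named, the simulator runs under $\Gamma_u$. We write $e_t=(\gamma_t,b_t)$ for step $t$, and $\mathcal F_t=(e_0,\dots,e_{t-1})$ for the history before it.

\myparagraph{The input}
We use a \emph{blank} opinion and the opinions in $[k]\times[R]$. For a vector $\sigma\in[R]^k$, to be fixed below, call the $k$ opinions $(i,\sigma_i)$ \emph{present}. In the input, $\lceil n/2\rceil$ agents are blank. The others are divided as evenly as possible among the present opinions, so at most $n/k$ agents hold each. Let $J_v$ be the output of $v$ after $\tau$ steps if $v$ started blank and this output is present. Otherwise let $J_v=\bot$.

\begin{lemma}\label{lem:voter}
For every $\sigma$ the following hold.
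\begin{enumerate}
\item For a uniformly random agent $v$, $\Pr[J_v\ne\bot]\ge1/12$.
\item For every adversary, agent $v$ and present opinion $j$, $\Pr[J_v=j]\le3/k$.
\item For a uniformly random agent $v$ and any set $Z$ of present opinions determined by the execution, $\Pr[J_v\in Z]\le\sqrt{3\,\E|Z|/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the voter model, the opinion of $v$ after $n$ steps is the initial opinion of an \emph{ancestor}, found by following the copying steps backward in time. With probability $(1-1/n)^{n-1}\ge1/e$ this walk moves exactly once, to a uniformly random other agent. So the probability in the first item is at least $1/(4e)-\epsilon\ge 1/12$. By symmetry, each agent other than $v$ is the ancestor with probability at most $1/(n-1)$. So the probability in the second item is at most $2/k+\epsilon$.

Let $v$ and $v'$ be independent uniformly random agents. Their ancestors coincide with probability at most $1/n+2/(n-1)$, and otherwise form a uniformly random pair of distinct agents. Hence $\Pr[J_v=J_{v'}\ne\bot]\le4/n+1/k+\epsilon\le3/k$. If $f_j$ is the fraction of agents $u$ with $J_u=j$, this says that $\E\sum_jf_j^2\le3/k$. The third item follows by applying the Cauchy--Schwarz inequality to $\E\sum_{j\in Z}f_j$.
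\end{proof}

\myparagraph{Two short lists}
An \emph{observation} is what an agent sees in an interaction: its role, the state of its partner, and the bit. A \emph{word} is a sequence of observations. Consider an agent that starts in simulator state $q$ and observes the word $z$. Let $F(q,z)$ be its final output if $|z|\le L$ and this output is present, and let $F(q,z)=\bot$ otherwise. We first show that a few states and words cannot know many present opinions between them.

\begin{lemma}\label{lem:few}
There is a vector $\sigma$ such that, for all states $q_1,\dots,q_A$ and words $z_1,\dots,z_B$, the entries $F(q_a,z_i)$ include fewer than $3Aw$ distinct opinions.
\end{lemma}
\begin{proof}
It suffices to consider words of length at most $L$. There are at most $2^{(w+2)L+1}\le2^{2wL}$ of them. So there are at most $2^{Aw+2wLB}=2^{2Aw}$ choices of states and words. Each choice gives at most $AB$ final outputs, which do not depend on $\sigma$. For a uniformly random $\sigma$, any $3Aw$ distinct opinions are all present with probability at most $R^{-3Aw}$. Since $AB=2L\cdot3Aw$, a given choice violates the claim with probability at most
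\[
\binom{AB}{3Aw}R^{-3Aw}\le(2eL/R)^{3Aw}\le2^{-3Aw}.
\]
A union bound over the choices completes the proof.
\end{proof}

Fix such a $\sigma$. For a distribution $\nu$ on states and a word $z$, define the set of \emph{popular} opinions
\[
\Pop_\nu(z)=\Big\{j\ne\bot:\ \Pr_{q\sim\nu}[F(q,z)=j]\ge\frac1{2AB}\Big\}.
\]

\begin{lemma}\label{lem:lists}
For every $\nu$ there are sets $K_\nu(q)$ of at most $B$ opinions such that, for every word $z$,
\[
\Pr_{q\sim\nu}\big[F(q,z)\notin K_\nu(q)\cup\Pop_\nu(z)\cup\{\bot\}\big]\le1/L .
\]
\end{lemma}
\begin{proof}
Start with empty sets. As long as some word $z$ violates the inequality, choose it, and add $F(q,z)$ to $K_\nu(q)$ for every $q$ with $F(q,z)\ne\bot$. Suppose that this process chooses $B$ words $z_1,\dots,z_B$. Draw $q_1,\dots,q_A$ independently from $\nu$. Call the cell $(a,i)$ \emph{new} if $F(q_a,z_i)$ is not $\bot$, is not in $\Pop_\nu(z_i)$, and differs from $F(q_a,z_{i'})$ for all $i'<i$.

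Each cell is new with probability more than $1/L$. New cells in the same row have distinct values. Given $q_a$, a cell in another row is new and has the value $F(q_a,z_i)$ with probability less than $1/(2AB)$, because the value of a new cell is not popular for its word. So, given that a cell is new, with probability at least $1/2$ no other new cell has its value. The expected number of distinct opinions is thus at least $AB/(2L)=3Aw$, contradicting Lemma~\ref{lem:few}. Hence the process stops before choosing $B$ words.
\end{proof}

We fix these sets for every $\nu$. Given $\mathcal F_t$, let $\nu_t$ be the distribution of the new state of a uniformly random participant of step $t$. Let $q_0$ be the initial state of a blank agent, and for $t\le\tau$ put
\[
\Pop_t(z)=\big(\{F(q_0,z)\}\setminus\{\bot\}\big)\cup\bigcup_{t'<t}\Pop_{\nu_{t'}}(z).
\]
A step changes the states of at most two agents, so $\dtv(\nu_t,\nu_{t+1})\le4/n$. It follows that $\sum_j\max_{t<\tau}\Pr_{q\sim\nu_t}[F(q,z)=j]\le1+4T$. Therefore, in every execution,
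\begin{equation}\label{eq:pop}
|\Pop_t(z)|\le1+2AB(1+4T)\le LAB .
\end{equation}

\myparagraph{An agent hardly affects what it will observe}
Lemma~\ref{lem:lists} concerns a fixed word, whereas the future observations of an agent may depend on its own past. For a random agent this dependence is weak. From now on $v$ is a uniformly random agent, independent of the execution.

\begin{lemma}\label{lem:decouple}
Let $\mathcal E$ be a property of tuples $(v,\mathcal F_t,e_t,z)$. Suppose that for every $t<\tau$, every history $\mathcal F_t$ and every fixed word $z$, it holds with probability at most $\rho$ when $e_t$ is uniformly random and $v$ is a uniformly random participant of $e_t$. Then the probability that $\mathcal E$ holds at one of the first $L$ interactions of $v$, with $z$ being the word that $v$ observes between this interaction and time $\tau$, is at most
\[
2T\rho+12LT\sqrt{w/n}.
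\]
Here $z$ does not include the observation of step $t$ itself.
\end{lemma}
\begin{proof}
We add a passive \emph{probe}. In each step $t<\tau$, independently with probability $2/n$, it makes an observation $g_t$ consisting of a uniform role, the state before step $t$ of a uniformly random agent, and a fair bit. Otherwise $g_t$ is empty. Let $G=(g_0,\dots,g_{\tau-1})$ and $G_{>t}=(g_{t+1},\dots,g_{\tau-1})$. Such a sequence is read as a word by omitting the empty entries.

Let $\mu_t$ be the distribution of $G_{>t}$ given $\mathcal F_t$, let $\mu_t^e$ be its distribution given also $e_t=e$, and let $d_t=\E\,\dtv(\mu_t^{e_t},\mu_t)$. The times, roles and bits of the probe are independent of the execution, and the probe reads at most $2T$ states in expectation. By the chain rule for mutual information,
\[
\sum_tI(e_t;G_{>t}\mid\mathcal F_t)\le\sum_tI(e_t;G\mid\mathcal F_t)=I(\mathcal F_\tau;G)\le2Tw .
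\]
Pinsker's inequality gives $d_t\le\sqrt{I(e_t;G_{>t}\mid\mathcal F_t)/2}$. By the Cauchy--Schwarz inequality, $\sum_td_t\le T\sqrt{wn}$.

Let $G_t^*$ be drawn from $\mu_t$, independently of everything else given $\mathcal F_t$. Let $\hat e_t$ be $e_t$ if $v$ takes part in step $t$, and empty otherwise. We claim that
\begin{equation}\label{eq:swap1}
\dtv\big((v,\mathcal F_t,\hat e_t,G_{>t}),\,(v,\mathcal F_t,\hat e_t,G^*_t)\big)\le4d_t/n .
\end{equation}
Fix $v$ and $\mathcal F_t$. The steps $e$ that involve $v$ contribute $\sum_{e\ni v}\Pr[e]\,\dtv(\mu^e_t,\mu_t)$. The empty value contributes at most the same amount, because
\[
\sum_{e\not\ni v}\Pr[e](\mu_t^e-\mu_t)=-\sum_{e\ni v}\Pr[e](\mu_t^e-\mu_t).
\]
Each $e$ involves two agents, so averaging over $v$ and $\mathcal F_t$ proves \eqref{eq:swap1}.

Let $m_t$ be the actual observation of $v$ in step $t$, possibly empty. It is a function of $(v,\mathcal F_t,\hat e_t)$. Given $v$ and $\mathcal F_t$, its distribution is within $2/n^2$ of that of $g_t$, since the only difference is that the probe may sample $v$ itself. Also, $g_t$ and $G_{>t}$ are independent given $\mathcal F_t$. With \eqref{eq:swap1} this yields
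\begin{equation}\label{eq:swap2}
\dtv\big((v,\mathcal F_t,m_t,G_{>t}),\,(v,\mathcal F_t,g_t,G_{>t})\big)\le4d_t/n+2/n^2 .
\end{equation}
Summed over $t$, the right-hand sides of \eqref{eq:swap1} and \eqref{eq:swap2} are each at most $\epsilon_0=6T\sqrt{w/n}$.

Fix $i\le L$, and let $t_i$ be the step of the $i$-th interaction of $v$. For $0\le u\le\tau$, consider the event that $t_i<\tau$ and $\mathcal E$ holds at $t_i$ for the following word: in the steps $t>t_i$, it uses $m_t$ if $t<u$ and $g_t$ if $t\ge u$. The events for $u+1$ and $u$ agree when $t_i\ge u$. The condition $t_i<u$ is determined by $(v,\mathcal F_u)$, and under it the two events are the same function of the two tuples in \eqref{eq:swap2} for step $u$. So replacing all future observations of $v$ by those of the probe changes the probability by at most $\epsilon_0$.

The condition $t_i=t$ is determined by $(v,\mathcal F_t,\hat e_t)$. By \eqref{eq:swap1}, replacing $G_{>t_i}$ by $G^*_{t_i}$ costs at most another $\epsilon_0$. Summing over $i\le L$, the probability in the lemma is at most
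\[
2L\epsilon_0+\sum_{t<\tau}\Pr\big[v\text{ takes part in step $t$ and }\mathcal E(v,\mathcal F_t,e_t,G_t^*)\big]\le2L\epsilon_0+\tau\cdot\frac2n\cdot\rho .\qedhere
\]
\end{proof}

\myparagraph{What one adversarial interaction can do}
Let $\theta=1/(LB)$. For an agent $u$ and a time $t\le\tau$, let $H_t(u)$ be the set of present opinions $j$ such that
\[
\Pr[J_u=j\mid\mathcal F_{t'},\ \gamma_{t'}=\gamma]\ge\theta\quad\text{for some step $t'\le\min\{t,\tau-1\}$ and some pair $\gamma$}.
\]
These are the outputs of $u$ that one interaction could have made likely. The set $H_t(u)$ is determined by $\mathcal F_t$ and grows with $t$. If $J_u\ne\bot$, then $J_u\in H_\tau(u)$, since only one bit remains to be drawn once the last pair is chosen.

Let $\eta=1/(L^2AB)$. Call $j$ \emph{common at time $t$} if $j\in H_t(u)$ for more than $\eta n$ agents $u$. Let $Z$ consist of the opinions that are common at time $\tau$, together with those in $\Pop_\tau(z)$ for the empty word $z$. The next lemma is the only step toward the contradiction that uses an adversary.

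\begin{lemma}\label{lem:adversary}
$\Pr[J_v\in Z]=O(c^{-1/2})$.
\end{lemma}
\begin{proof}
Fix $u$ and $j$. Consider the adversary that proposes uniformly random pairs, except in the first step $t$ with $j\in H_t(u)$, where it proposes the pair $\gamma$ from the definition. Under this adversary, $J_u=j$ with probability at least $(1-p)\,\theta\Pr[j\in H_\tau(u)]$, where the last probability refers to $\Gamma_u$. By Lemma~\ref{lem:voter} this is at most $3/k$. Summing over $j$ gives $\E|H_\tau(u)|\le3/((1-p)\theta)$. Hence
\[
\E|Z|\le\frac3{(1-p)\theta\eta}+LAB=O\Big(\frac{w^3L^7}{1-p}\Big)=O(k/c),
\]
and the claim follows from the third item of Lemma~\ref{lem:voter}.
\end{proof}

We can now show that a random agent almost never outputs a present opinion after starting blank.

\begin{lemma}\label{lem:final}
$\Pr[J_v\ne\bot]=O(c^{-1/2})$.
\end{lemma}
\begin{proof}
Let $t_1<\dots<t_r<\tau$ be the steps in which $v$ interacts, and let $t_{r+1}=\tau$. By Markov's inequality, $\Pr[r>L]\le2T/L=2/c$. By Lemma~\ref{lem:adversary}, it remains to consider the event that $r\le L$ and $J_v\notin Z\cup\{\bot\}$.

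For a step $t$ in which $v$ interacts, let $m_t$ be its observation, $q$ its new state, and $z$ the word that it observes afterward. We claim that one of the following holds at some such step.
\begin{itemize}
\item[(a)] The set $\Pop_t(m_tz)\cap H_t(v)$ contains an opinion that is not common at time $t$.
\item[(b)] $F(q,z)\notin K_{\nu_t}(q)\cup\Pop_{\nu_t}(z)\cup\{\bot\}$.
\item[(c)] $J_v\in K_{\nu_t}(q)\setminus H_t(v)$.
\end{itemize}
Let $i\le r+1$ be the smallest index with $J_v\in H_{t_i}(v)$. Let $q'$ be the state of $v$ at time $t_i$, and $z'$ the word that it observes from step $t_i$ on. Then $J_v=F(q',z')$.

Suppose first that $J_v\in\Pop_{t_i}(z')$. Since $J_v\notin Z$, we have $i\le r$, and $J_v$ is not common at time $t_i$. So (a) holds at $t_i$. Suppose next that $J_v\notin\Pop_{t_i}(z')$. Then $i\ge2$, since otherwise $q'=q_0$. At step $t=t_{i-1}$ we have $q=q'$ and $z=z'$. Moreover, $J_v\notin\Pop_{\nu_t}(z)$, and $J_v\notin H_t(v)$ by the choice of $i$. So (b) or (c) holds at $t$. This proves the claim.

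For (a), fix $\mathcal F_t$ and $z$, and also the role of $v$, its partner and the bit. This fixes $m_t$, while $v$ is uniform among the $n-1$ agents other than the partner. By \eqref{eq:pop}, (a) holds with probability at most $LAB\cdot\eta n/(n-1)\le2/L$. For (b), fix $\mathcal F_t$ and $z$. Then $q$ has distribution $\nu_t$, so by Lemma~\ref{lem:lists}, (b) holds with probability at most $1/L$. By Lemma~\ref{lem:decouple} and $n>k$, the probability that (a) or (b) holds at one of the first $L$ interactions of $v$ is at most
\[
6T/L+24LT\sqrt{w/n}=O(1/c).
\]

For (c), fix $v$, $\mathcal F_t$ and a pair $\gamma_t$ that contains $v$. The state $q$ has at most two possible values, so at most $2B$ opinions can belong to $K_{\nu_t}(q)$. Each of them that is outside $H_t(v)$ equals $J_v$ with probability less than $\theta$. So (c) holds at some step with probability at most $\tau\cdot(2/n)\cdot2B\theta\le4/c$.
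\end{proof}

For large $c$, Lemma~\ref{lem:final} contradicts the first item of Lemma~\ref{lem:voter}. This gives our second main result.

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $w\ge3$ and $\tau\ge1$ be integers, let $0<p<1$, and put $T=\lceil\tau/n\rceil$. Suppose that a simulator with at most $2^w$ states simulates $n$ steps of the voter model with $s$ opinions in $\tau$ steps with error $\epsilon$. Then
\[
w^3T^8=\Omega\big((1-p)\min\{s,n,1/\epsilon\}\big).
\]
This holds even if the simulator only has to tolerate adversaries that propose uniformly random pairs in all but at most one step. If it tolerates all adversaries and $\epsilon\le1/20$, then also $T=\Omega(1/p)$.
\end{theorem}
\begin{proof}
We have shown that \eqref{eq:assume} is false, using only adversaries of the stated kind. Since $c$ is an absolute constant, $\min\{s,n,1/\epsilon\}\le kR=O(w^3T^8/(1-p))$.

For the last claim, divide the agents evenly between two opinions. After $n$ steps of the voter model, every agent holds each of them with probability at least $1/10$. Let the adversary always propose the same pair. An agent outside this pair interacts with probability at most $2pT$, and otherwise its output is fixed. Hence $2pT\ge1/10-\epsilon$.
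\end{proof}

\end{document}
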